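# Sensitive Privacy from Stable Sketches

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sensitive privacy protects normal records while allowing anomalies to be identified, but its mechanisms for general anomaly models answer one query at a time. We show how to answer many. A *sketch* is a randomized summary of the data that need not be private. Suppose that it takes finitely many values, connected by $D$ elementary edits. Suppose also that the sketches of neighboring databases can be coupled so that the expected square root of the number of edits between them is at most $\rho$. We prove that the expectations of $m$ adaptively chosen $[0,1]$-valued functions of the sketch can be estimated within $\alpha$, with constant success probability, under $(\varepsilon,\delta)$-privacy for
$$\varepsilon=O\Big(\rho\,\alpha^{-2}\log (2m)\sqrt{\log(4D/\alpha\delta)\log(4/\delta)}\Big),$$
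provided that $\delta\le\rho$ and $\varepsilon\le1$. This is the guarantee of private multiplicative weights with the size of the universe replaced by the number of edits. It holds for every neighborhood graph, and hence for every anomaly model that has such a sketch. It also holds for sketches written online from adaptively chosen data. For queries fixed in advance we prove a version with $\delta=0$. We apply these results to samples that favor outliers, and to listing every anomaly that a sample of inverse polylogarithmic rate certifies with a constant margin. The mechanisms come from minimax arguments and are not computationally efficient.

**Index Terms**—sensitive privacy, differential privacy, outlier analysis, query release, continual observation

## 1 Introduction

An outlier analysis is rarely a single question. An analyst scores all the records, inspects the suspicious ones, revises the model, and repeats this as new data arrive. All of these steps draw on the same privacy budget.

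Asif, Papakonstantinou and Vaidya introduced sensitive privacy (SP) to make such analyses possible [1], [2]. SP imposes the constraint of differential privacy (DP) [3] only on records that are normal or nearly so. They give an optimal mechanism for one anomaly identification query. They also give a lookahead mechanism for arbitrary queries, which works for $(\beta,0)$-anomalies but provably fails for typical positive radii [1, Theorem 1]. Effective mechanisms for other anomaly models and other analyses are left open.

We ask: *what property of an outlier analysis allows all of it to be carried out under one privacy budget, whatever the anomaly model?* Low sensitivity of each query is not enough, because of reconstruction attacks [4].

We give a sufficient condition. The queries should be functions of a common sketch on which protected records have little effect. A random sample is the simplest example, since one record rarely changes it, and then by a single edit. A sample that keeps every outlier and few normal records is another. Neither can be published, because each exposes the records it contains. We show that both can nevertheless be queried privately, exponentially many times and with arbitrary bounded functions.

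This article makes the following contributions.

- We turn any stable sketch over a finite domain into an interactive mechanism with approximate privacy, also on adaptively chosen streams (Theorem 1). The privacy loss does not depend on the number of values the sketch can take, and matches a known lower bound in a special case.
- We give a version with pure privacy for queries fixed in advance (Theorem 2).
- We obtain SP mechanisms for samples whose inclusion probabilities are cross-monotone anomaly scores. The privacy loss of a record is proportional to its score (Corollary 2).
- We list, in a database or a stream, all anomalies that a sound sample-based detector finds with a margin (Theorem 3). We also show that such listing can require $\delta>0$ (Claim 1).

The results are information-theoretic, and we report no experiments.

## 2 Related Work

The closest result is private multiplicative weights (PMW) [5]. It answers $m$ adaptive counting queries on $n$ records from a universe $\mathcal X$, with privacy loss about $\sqrt{\log|\mathcal X|\log(1/\delta)}\,\log m/(\alpha^2n)$. Lyu and Talwar proved a matching lower bound [6]. Fitzsimons [7] attained the conjectured rate for pure privacy and fixed queries, and Zou [8] gave an efficient mechanism. PREM [9] provides relative error for fixed counting queries. Applied to a sketch, these methods pay for the logarithm of the number of possible sketches, which typically grows with the length of the sketch.

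Sample-and-aggregate [10] privatizes an arbitrary function of a sample. Feldman and Steinke [11], working on adaptive data analysis, combined it with PMW to answer many functions of $s$ records using order $s^{3/2}$ records. For answering such queries privately on the database, Theorem 1 needs order $s$ up to logarithms. Recent black-box mechanisms evaluate one function, possibly vector-valued [12], or track one monotone statistic on a stream [13]. Our game for adaptive streams follows Jain et al. [14].

Our guarantee is a form of metric privacy [15]. Privacy in earth mover's distance was studied in [16], and per-attribute privacy in [17]. Varma and Yoshida [18] measure the stability of randomized algorithms by earth mover's distance. We know of no earlier result that turns such stability into private answers to exponentially many queries that need not be Lipschitz.

Several ingredients are borrowed. Answering from the databases still consistent with the past goes back to the median mechanism [19], and Elder [20] studied Bayesian curators. Our variational problems are modeled on the information bottleneck [21]. Charging privacy loss to individual records appears in [22]. The pure mechanism is an exponential mechanism [23] with a base measure chosen by duality. The step we believe to be new is to choose each private test so that its change across an edit is controlled by the jump of one bounded martingale.

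## 3 Preliminaries

### Databases and anomalies

We use the setting of [1]. A database is a histogram $x\in\mathbb N^{\mathcal X}$ over a finite set $\mathcal X$, and $\mathbf e^i$ consists of one record of value $i$. Mechanisms run on databases of at most $n$ records, where $n$ is arbitrary.

An *anomaly model* is a predicate $F(i,x)$. A record $i$ is *normal* in $x$ if $x_i\ge1$ and $F(i,x)=0$. For a metric on $\mathcal X$, let $B_x(i,r)$ count the records of $x$ within distance $r$ of $i$. In the $(\beta,r)$-model, $F(i,x)=1$ iff $B_x(i,r)\le\beta$.

### Privacy

Fix $k\ge1$. A value $i$ is *$k$-sensitive* for $x$ if it is normal in some $z$ with $\|x-z\|_1\le k$. The *sensitive neighborhood graph* $G_S$ joins $x$ to $x+\mathbf e^i$ when $i$ is $k$-sensitive for either of them.

Two random variables are *$(\varepsilon,\delta)$-indistinguishable* if every event has probability under each at most $e^\varepsilon$ times its probability under the other, plus $\delta$.

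**Definition 1 (sensitive privacy).** A mechanism is $(\varepsilon,\delta,k)$-SP if, for every edge of $G_S$, each analyst's views on its two endpoints are $(\varepsilon,\delta)$-indistinguishable.

The case $\delta=0$ is the definition in [1], which we call *pure*. For a distribution $P$ and a function $f$, we write $Pf$ for the expectation of $f$ under $P$.

## 4 Stable Sketches

We treat a sketch as a random string, written one symbol per round, and give its distribution to the mechanism. A static sketch is a string of length one over a large alphabet. Stability is measured by how far the distribution moves when the data change.

### Formalization

**Definition 2 (edits).** Fix a finite alphabet $\Gamma$ and $T\ge1$. An *edit system* is a set of $D\ge 1$ permutations of $\Gamma^T$, called edits, with the following properties.

1. The inverse of an edit is an edit.
2. Any string can be turned into any other by a sequence of edits.
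3. For every edit $\varphi$ and every $t$, the first $t$ symbols of $\varphi\omega$ depend only on the first $t$ symbols of $\omega$.

By the third property, each edit also acts as a permutation of $\Gamma^t$. Let $d(\omega,\omega')$ be the least number of edits that turn $\omega$ into $\omega'$. For distributions on $\Gamma^T$, define
$$W(P,P')=\min\mathbb E\sqrt{d(\omega,\omega')},\qquad W_1(P,P')=\min\mathbb E\,d(\omega,\omega'),$$
where the minima are over couplings of $P$ and $P'$. Note that $W\le W_1$.

**Definition 3 (the game).** For each $t\le T$, fix a finite set $\mathcal P_t$ of distributions on $\Gamma^t$. The game starts in round $0$ with the empty string. An adversary adaptively makes $T$ updates and at most $m$ queries, in any order.

- The $t$-th *update* begins round $t$. The adversary names $P^0_t,P^1_t\in\mathcal P_t$, whose marginals on the first $t-1$ symbols are $P^0_{t-1},P^1_{t-1}$. In *world* $b\in\{0,1\}$, the mechanism receives only $P^b_t$.
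- A *query* in round $t$ is any $f:\Gamma^t\to[0,1]$. The mechanism returns an estimate of $P^b_tf$.

The adversary's view consists of its coins and the answers. It is *$\rho$-bounded* if $W(P^0_T,P^1_T)\le\rho$ for all coins and answers.

**Theorem 1 (adaptive queries).** *Fix an edit system, finite sets $\mathcal P_t$, $m\ge1$, and $\alpha,\gamma,\delta\in(0,1)$. Let*
$$\kappa=\frac{384}{\alpha^2}\,\ln\frac{12m}{\gamma}\,\sqrt{\ln\frac{4D}{\alpha\delta}\,\ln\frac4\delta}.$$
*There is a mechanism with both of the following properties.*

1. *Against every adversary, all answers have error at most $\alpha$ with probability at least $1-\gamma$.*
2. *For every $\rho\in[\delta,1/\kappa]$, the views of every $\rho$-bounded adversary in the two worlds are $(\kappa\rho,\delta)$-indistinguishable.*

**Theorem 2 (pure privacy).** *Fix an edit system with $T=1$, a finite set $\mathcal P$ of distributions on $\Gamma$, queries $f_1,\dots,f_m:\Gamma\to[0,1]$, and $\alpha,\gamma\in(0,1)$. Let $\kappa_0=3\alpha^{-2}\ln(2m/\gamma)\ln(4D/\alpha)$. There is a mechanism that, on each $P\in\mathcal P$, estimates all $Pf_j$ within $\alpha$ with probability at least $1-\gamma$. Its outputs on any $P,P'\in\mathcal P$ are $(\kappa_0W_1(P,P'),0)$-indistinguishable.*

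## 5 Understanding the Guarantee

We illustrate Theorem 1 with DP before turning to SP. Throughout this section, $\varepsilon\le1$ and $\delta\le\varepsilon/\kappa$.

**Counting queries and tightness.** Let $\Gamma=\mathcal X$, let the edits be its nontrivial cyclic shifts, and let $P$ be the empirical distribution of $n$ records. Replacing one record gives $W\le1/n$, so $n\ge\kappa/\varepsilon$ records suffice. Lyu and Talwar [6, Theorem 8] show that $\Omega(\sqrt{\log|\mathcal X|\log(1/\delta)}\log m/(\varepsilon\alpha^2))$ records are necessary, within their range of parameters. Hence $\kappa$ is optimal up to a constant factor wherever their bound applies, $\gamma$ is constant, and $\log(1/\alpha\delta)=O(\log D)$.

**Functions of many records.** Let $P$ be the law of $s$ records drawn without replacement, and let an edit shift one of the $s$ coordinates. Then $D<s|\mathcal X|$ and $W\le s/n$. Thus $n\ge\kappa s/\varepsilon$ records suffice for arbitrary queries on $s$ records.

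**Long records.** Suppose a record has $a$ binary attributes, $P$ is the empirical distribution, and an edit flips one attribute. Changing $\ell$ attributes of one record gives $W\le\sqrt\ell/n$, while $D=a$. To protect single attributes, the number of records need grow only as $\sqrt{\log a}$, whereas PMW requires $\sqrt a$. The queries may be arbitrary functions of whole records.

**Streams with deletions.** In each of $T$ rounds, a stream is idle, inserts a record, or deletes the record inserted in a named earlier round. The sketch selects each record independently with probability $p$. It copies the events that concern selected records and writes "idle" otherwise. It therefore determines a rate-$p$ sample of the current database.

An edit exchanges "idle" with a given symbol at a given position, so $D=T(|\mathcal X|+T)$. Erasing one record's insertion and deletion from the stream gives $W\le\sqrt2\,p$. Hence arbitrary sampled queries can be answered privately throughout an adaptive stream, at rate $p=\varepsilon/(\sqrt2\kappa)$.

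## 6 Mechanism Construction

We first build a mechanism for an adversary drawn from a known distribution. It keeps a posterior on its input and refines that posterior by noisy threshold tests, which we call probes. There may be very many probes, but we show that their total effect across any one edit is small. The minimax theorem then removes the known distribution.

### 6.1 Smoothing

Set $\eta=\alpha/4$. Let $\psi$ be a composition of $N$ independent uniform edits, where $\Pr(N=j)=(1-\eta)\eta^j$ for $j\ge0$. For a distribution $P$ on $\Gamma^t$, let $\tilde P$ be the law of $\psi\omega$, with $\omega\sim P$ independent of $\psi$. Smoothing commutes with taking prefixes.

**Lemma 1.**

1. *$|\tilde Pf-Pf|\le\eta$ for every $f$ with values in $[0,1]$.*
2. *$\tilde P$ has full support, and $\tilde P(\varphi\omega)\ge(\eta/D)\tilde P(\omega)$ for every edit $\varphi$. The same holds for mixtures of smoothed distributions.*
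3. *If $W(P,P')\le\rho$, there is a coupling $(Z,Z')$ of $\tilde P,\tilde P'$ with $\Pr(Z\ne Z')\le\rho$ and $\mathbb E\sqrt{d(Z,Z')}\le\sqrt{5/3}\,\rho$. Also, $W_1(\tilde P,\tilde P')\le\frac53W_1(P,P')$.*

*Proof.* Part 1 holds because $\Pr(N>0)=\eta$. The distribution $\tilde P$ equals $(1-\eta)P$ plus $\eta$ times the image of $\tilde P$ under a uniform edit. This gives the inequality in part 2, and full support follows by connectivity.

For part 3, start from an optimal coupling $(\omega,\omega')$. Apply the same $\psi$ to both strings if they are equal, and independent copies otherwise. In the second case, the distance grows in expectation by at most $2\eta/(1-\eta)\le\frac23\le\frac23d(\omega,\omega')$. The claims follow, using Jensen's inequality for the square root. □

### 6.2 Probes

Set $\theta=\ln(12m/\gamma)$ and $c=8\theta/\alpha^2$. For a distribution $\mu$ on $\mathcal P_t$, let $Q_\mu=\mathbb E_{P\sim\mu}\tilde P$. For $g:\Gamma^t\to[-1,1]$, define
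$$u_g(P)=c\big(\tilde Pg-Q_\mu(g+g^2/2)\big)-\theta,\qquad V(\mu)=\max_g\ \mathbb E_{P\sim\mu}\ln\big(1+e^{u_g(P)}\big).$$
The maximum exists by compactness. Fix one maximizer for each $\mu$.

**Construction 1.** $\mathrm{Probe}_\mu$

1. Input $P\in\mathcal P_t$.
2. Let $g$ be the maximizer for $\mu$, and set $w(P)=1/(1+e^{-u_g(P)})$.
3. Return $Y=1$ with probability $w(P)$, and $Y=0$ otherwise.

When $P\sim\mu$, write $\mu^Y$ for the posterior of $P$ given $Y$. Repeated probing produces $\mu_0=\mu$ and $\mu_{j+1}=\mu_j^{Y}$, where $Y$ is the result of $\mathrm{Probe}_{\mu_j}$ on the same $P$.

**Lemma 2.**

1. *The maximizer satisfies $g=\min(\xi,2)-1$, where $\xi(\omega)=Q_{\mu^1}(\omega)/Q_\mu(\omega)$ and $\mu^1$ is the posterior given $Y=1$.*
2. *For every query $f$, $\ \Pr_{P\sim\mu}(|\tilde Pf-Q_\mu f|\ge\alpha/2)\le3V(\mu)$.*
3. *There is a finite $J(\mu)$ such that $\mathbb E\,V(\mu_{J(\mu)})\le2e^{-\theta}$.*

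*Proof.* Let $q=\mathbb E_\mu w>0$. At the maximizer, the derivative of the objective in the coordinate $g(\omega)$ is
$$c\,\mathbb E_\mu\big[w(P)\big(\tilde P(\omega)-Q_\mu(\omega)(1+g(\omega))\big)\big]=cq\,Q_\mu(\omega)\big(\xi(\omega)-1-g(\omega)\big).$$
Since $\xi>0$, the value $g(\omega)=-1$ is not optimal. An interior value requires $g(\omega)=\xi(\omega)-1$, and $g(\omega)=1$ requires $\xi(\omega)\ge2$. This proves part 1.

For part 2, use the competitors $\pm\alpha f/2$. If $\pm(\tilde Pf-Q_\mu f)\ge\alpha/2$, then
$$u_{\pm\alpha f/2}(P)\ge c(\alpha^2/4-\alpha^2/8)-\theta=0.$$
Each of these two events therefore has probability at most $V(\mu)/\ln2$.

For part 3, convexity of $u\mapsto\ln(1+e^u)$ gives $\ln(1+e^{u_g})\le\ln(1+e^{-\theta})+w\cdot(u_g+\theta)$. Dropping the term $-g^2/2$, we obtain
$$V(\mu)\le e^{-\theta}+cq\,(Q_{\mu^1}g-Q_\mu g)\le e^{-\theta}+c\,\mathbb E\|\mu^Y-\mu\|_1 .$$
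The posteriors $\mu_j$ form a martingale in a finite-dimensional simplex, so $\sum_j\mathbb E\|\mu_{j+1}-\mu_j\|_2^2\le1$. Hence $\mathbb E\|\mu_{j+1}-\mu_j\|_1\to0$, and part 3 follows. □

### 6.3 A mechanism for a known distribution of adversaries

Assume $\delta\le1/\kappa$, since otherwise Theorem 1 makes no privacy claim. Round all query values and answers to the nearest multiple of $1/\lceil4/\alpha\rceil$. Each rounding costs at most $\alpha/8$. We may then regard adversaries as asking rounded queries, so there are finitely many deterministic adversaries and deterministic mechanisms.

For a deterministic adversary $\mathcal A$, let $\rho(\mathcal A)$ be the least $\rho\ge\delta$ for which it is $\rho$-bounded. Fix a distribution $\pi$ on those with $\rho(\mathcal A)\le1/\kappa$. The *reference experiment* draws $\mathcal A\sim\pi$ and plays it in world $0$ against the following mechanism, which keeps an internal *log*.

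**Construction 2.** $M_\pi$

1. On an update, store the input $P$ and append a marker to the log. The marker does not contain $P$.
2. On a query $f$, append $f$ to the log. Let $\mu$ be the conditional law of the current input given the log, in the reference experiment. Set $J=J(\mu)$.
3. Repeat $J$ times: run $\mathrm{Probe}_\mu$ on $P$, append $Y$ to the log, and replace $\mu$ by $\mu^Y$.
4. Return $Q_\mu f$, rounded.

This is a definition by induction on the length of the log. The answers are functions of the log, so $\mathcal A$ and a log prefix determine the current inputs in both worlds. The reference probability of a prefix involves only probes that are already defined. If the log has reference probability zero, the mechanism answers $0$ from then on. Only finitely many logs can occur.

Fix $\mathcal A$ in the support of $\pi$. Since $0<w<1$, the same complete logs $H$ are possible in both worlds. Define the privacy loss
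$$\mathcal L=\ln\frac{\Pr_0(H\mid\mathcal A)}{\Pr_1(H\mid\mathcal A)}.$$

**Lemma 3.** *In the reference experiment, some answer has error above $\alpha$ with probability at most $\gamma/2$. Moreover, $\Pr(\mathcal L>\kappa\rho(\mathcal A))\le\delta/2$.*

*Proof of the first claim.* Condition on the log just after a query is appended. The input then has law $\mu$. By parts 2 and 3 of Lemma 2, the unrounded answer is within $\alpha/2$ of $\tilde Pf$ except with probability $6e^{-\theta}=\gamma/(2m)$. Smoothing and the two roundings add at most $\alpha/2$. Take a union bound over the queries. □

The second claim is proved in the next two subsections.

### 6.4 The total variation of the probes across an edit

Let $g_j$ and $Y_j$ be the function and the result of the $j$-th probe. Extend $g_j$ to $\Gamma^T$ by applying it to the appropriate prefix, and define
$$S(\omega,\omega')=\sum_jY_j\big(g_j(\omega)-g_j(\omega')\big)^2.$$
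For the analysis only, draw a string $Z\sim\tilde P^0_T$ at the end of the reference experiment.

**Lemma 4.** *If $\varphi$ is a fixed composition of $\ell$ edits, then $\mathbb E\exp\big(S(Z,\varphi Z)/32\big)\le(D/\eta)^{\ell/2}$.*

*Proof.* Let $h$ be a log prefix ending in round $t$, and let $Z_t$ be the first $t$ symbols of $Z$. Given $\mathcal A$ and the complete log, $Z_t$ has law $\tilde P^0_t$, which is determined by $\mathcal A$ and $h$. Hence the conditional law $Q_h$ of $Z_t$ given $h$ is $Q_\mu$, where $\mu$ is the posterior of the input at $h$. Define
$$R_h=Q_h(\varphi Z_t)/Q_h(Z_t).$$
This equals $1$ for the empty log, and is always at least $(\eta/D)^\ell$ by Lemma 1.

We claim that $R_h$ is a martingale when we observe $(h,Z_t)$ as the log grows. Let $e$ be the next entry, and let $z'$ range over the extensions of $z$ to the round of $he$. If $e$ is not an update marker, then $z'=z$. We have
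$$\mathbb E[R_{he}\mid h,Z_t=z]=\sum_e\sum_{z'}\frac{\Pr(e\mid h)\,Q_{he}(z')}{Q_h(z)}\cdot\frac{Q_{he}(\varphi z')}{Q_{he}(z')}=\frac{Q_h(\varphi z)}{Q_h(z)}.$$
The last step holds because $\varphi$ maps the extensions of $z$ bijectively onto those of $\varphi z$.

Pad all logs to a common length, and let $\zeta_s$ be the change in $\ln R$ at entry $s$. Each factor $(1+e^{\zeta_s})/2$ has conditional mean one. Since $(1+e^\zeta)/2=e^{\zeta/2}\cosh(\zeta/2)$,
$$1=\mathbb E\Big[\sqrt{R_H}\prod_s\cosh(\zeta_s/2)\Big]\ge(\eta/D)^{\ell/2}\,\mathbb E\prod_s\cosh(\zeta_s/2).\tag{1}$$

Now consider a probe that returns $1$. At this entry, $e^{\zeta}=\xi(\varphi Z_t)/\xi(Z_t)$. By part 1 of Lemma 2,
$$|g(\varphi Z_t)-g(Z_t)|\le2(1-e^{-|\zeta|})\le4\tanh(|\zeta|/2).$$
Also, $\tanh^2y\le-\ln(1-\tanh^2y)=2\ln\cosh y$. The probe therefore contributes at most $32\ln\cosh(\zeta/2)$ to $S(Z,\varphi Z)$. All other factors in (1) are at least one, which proves the lemma. □

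Let $\Delta_j=u_{g_j}(P^0_t)-u_{g_j}(P^1_t)$, where $t$ is the round of the $j$-th probe. Write $\Lambda=\ln(4D/\alpha\delta)$ and $\rho=\rho(\mathcal A)$.

**Lemma 5.** *We always have $|\Delta_j|\le2c\rho$. With probability at least $1-\delta/4$ in the reference experiment, $\sum_jY_j\Delta_j^2\le288\,c^2\rho^2\Lambda$.*

*Proof.* Let $L=\ln(2D\sqrt{D/\eta})\le\frac32\Lambda$, and define
$$\Xi=\sum_{\ell\ge1}\ \sum_{\varphi}e^{-L\ell}\exp\big(S(Z,\varphi Z)/32\big),$$
where $\varphi$ ranges over the $D^\ell$ sequences of $\ell$ edits. Lemma 4 gives $\mathbb E\,\Xi\le\sum_{\ell\ge1}2^{-\ell}=1$. For every string $\omega'\ne Z$, keeping a single term of the sum gives
$$S(Z,\omega')\le32\big(L\,d(Z,\omega')+\ln(1+\Xi)\big).\tag{2}$$

Condition on $(\mathcal A,H)$, and couple $Z$ with $Z'\sim\tilde P^1_T$ as in Lemma 1. Then $\Delta_j=c\,\mathbb E[g_j(Z)-g_j(Z')]$, so $|\Delta_j|\le2c\rho$. By Minkowski's inequality and (2),
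$$\Big(\sum_jY_j\Delta_j^2\Big)^{1/2}\le c\,\mathbb E\sqrt{S(Z,Z')}\le c\sqrt{32}\Big(\sqrt{5L/3}\,\rho+\mathbb E\big[\mathbf 1_{Z\ne Z'}\sqrt{\ln(1+\Xi)}\big]\Big).$$

By Markov's inequality, $\mathbb E[\Xi\mid\mathcal A,H]\le4/\delta$ except with probability $\delta/4$. Suppose this holds, and let $q=\Pr(Z\ne Z')\le\rho$. By Jensen's inequality on the event $Z\ne Z'$, the last expectation above is at most $q\sqrt{\ln(1+4/(\delta q))}$. This expression increases with $q$. Since $\rho\ge\delta$, it is at most $\rho\sqrt{\ln(5/\delta^2)}\le\rho\sqrt{2\Lambda}$.

The claim follows from $\sqrt{5/2}+\sqrt2<3$. □

### 6.5 From probes to privacy

*Proof of the second claim of Lemma 3.* Fix $\mathcal A$ and set
$$\varepsilon=\kappa\rho=48c\rho\sqrt{\Lambda\ln(4/\delta)}\le1,\qquad\lambda=2\ln(4/\delta)/\varepsilon\ge1.$$
Consider a probe with success probability $w$ in world $0$ and with difference $\Delta$. Its contribution to $\mathcal L$ is
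$$\mathcal L'=\Delta Y+\ln(1-w+we^{-\Delta})\le\Delta Y+w(e^{-\Delta}-1).$$
Put $y=\lambda\Delta$, so that $|y|\le1/12$ by Lemma 5. Since $\lambda\ge1$, we have $\lambda(e^{-\Delta}-1)\le e^{-y}-1$. Conditionally on the past, therefore,
$$\mathbb E\,e^{\lambda\mathcal L'-2y^2Y}\le\exp\big(w(e^{-y}+e^{y-2y^2}-2)\big)\le1.$$
The last inequality is equivalent to $e^{-2y^2}\le1-(1-e^{-y})^2$. This holds for $|y|\le1/4$, where $(1-e^{-y})^2\le1.3y^2$ and $e^{-2y^2}\le1-1.8y^2$.

Multiplying over the probes gives $\mathbb E\exp(\lambda\mathcal L-2\lambda^2\sum_jY_j\Delta_j^2)\le1$. By Markov's inequality, with probability at least $1-\delta/4$,
$$\mathcal L\le2\lambda\sum_jY_j\Delta_j^2+\ln(4/\delta)/\lambda.$$
The second term equals $\varepsilon/2$. On the event of Lemma 5, the first is at most $576\lambda c^2\rho^2\Lambda=\varepsilon/2$. Average over $\mathcal A$ and take a union bound. □

*Proof of Theorem 1.* Consider the following finite zero-sum game. One player picks a deterministic mechanism. The other picks a deterministic adversary $\mathcal A$ with $\rho(\mathcal A)\le1/\kappa$, together with a set $E$ of answer sequences. The first player pays
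$$\frac{\mathbf 1[\text{an error exceeds }\alpha\text{ in world }0]}{\gamma}+\frac{\mathbf 1[\mathrm{view}_0\in E]-e^{\kappa\rho(\mathcal A)}\,\mathbf 1[\mathrm{view}_1\in E]}{\delta}.$$

Take any mixed strategy of the second player, and let $\pi$ be its marginal on adversaries. The mechanism $M_\pi$ is a mixture of deterministic mechanisms. Its answers are functions of its log, so for every $\mathcal A$ in the support of $\pi$ and every $E$,
$$\Pr_0(E)-e^{\kappa\rho(\mathcal A)}\Pr_1(E)\le\Pr_0\big(\mathcal L>\kappa\rho(\mathcal A)\big).$$
By Lemma 3, the expected payment of $M_\pi$ is at most $\frac12+\frac12$.

By von Neumann's minimax theorem, a single randomized mechanism has expected payment at most $1$ against every $(\mathcal A,E)$. Taking $E=\emptyset$ and adversaries with $P^0_t=P^1_t$ gives accuracy. Dropping the nonnegative first term gives privacy, and exchanging the worlds gives the reverse inequality. Randomized adversaries are mixtures of deterministic ones. □

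### 6.6 Pure privacy

*Proof of Theorem 2.* Set $c=\frac89\alpha^{-2}\ln(2m/\gamma)$. Given a distribution $\mu$ on $\mathcal P$, choose $\nu$, supported within the support of $\mu$, to minimize
$$\Phi(\nu)=\mathrm{KL}(\nu\|\mu)+c\,\mathrm{H}(Q_\nu),$$
where $\mathrm H$ is Shannon entropy. Let $h(P)=\exp(c\,\tilde P\ln Q_\nu)$, and let $\mu_h$ be the distribution proportional to $\mu h$. For every competitor $\sigma$, expanding the entropy gives
$$\Phi(\sigma)=\mathrm{KL}(\sigma\|\mu_h)-c\,\mathrm{KL}(Q_\sigma\|Q_\nu)-\ln\mathbb E_\mu h.$$
Comparing $\Phi(\nu)$ with $\Phi(\mu_h)$ shows that $\nu=\mu_h$. Minimality then gives, for every $\sigma$,
$$\mathrm{KL}(\sigma\|\nu)\ge c\,\mathrm{KL}(Q_\sigma\|Q_\nu).$$

Let $\sigma$ be $\nu$ conditioned on the event $\pm(\tilde Pf_j-Q_\nu f_j)>3\alpha/4$, if this event has positive probability. By Pinsker's inequality, its probability is less than $e^{-2c(3\alpha/4)^2}=\gamma/(2m)$. Call the vector $a=(Q_\nu f_j)_j$ *wrong for $P$* if some coordinate differs from $Pf_j$ by more than $\alpha$. By Lemma 1 and a union bound,
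$$\sum_P\mu(P)\,h(P)\big(\gamma-\mathbf 1[a\text{ is wrong for }P]\big)>0.\tag{3}$$
By Lemma 1 again, $\ln Q_\nu$ is $\ln(4D/\alpha)$-Lipschitz with respect to $d$. Hence
$$|\ln h(P)-\ln h(P')|\le\tfrac53c\ln(4D/\alpha)\,W_1(P,P')\le\tfrac12\kappa_0W_1(P,P').\tag{4}$$

Each $\mu$ thus supplies a pair $(h,a)$, and with it a vector in $\mathbb R^{\mathcal P}$ whose entries are $h(P)(\gamma-\mathbf 1[a\text{ is wrong for }P])$. The convex hull of these vectors meets the open positive orthant. Otherwise a separating hyperplane would give a $\mu$ that violates (3).

So there are finitely many pairs $(h_l,a_l)$, with weights $\lambda_l>0$, such that for every $P$,
$$\sum_l\lambda_lh_l(P)\big(\gamma-\mathbf 1[a_l\text{ is wrong for }P]\big)>0.$$
On input $P$, output $a_l$ with probability proportional to $\lambda_lh_l(P)$. The displayed inequality is the accuracy claim. Applying (4) to the weights and to their sum gives privacy. □

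## 7 Sensitively Private Outlier Analysis

The theorems place no condition on pairs of databases that are not neighbors. A sketch may therefore depend strongly on anomalous records.

**Corollary 1.** *Fix any anomaly model, $k\ge1$, and an edit system with $T=1$. Let $K$ assign a distribution on $\Gamma$ to each database.*

1. *If $\varepsilon\le1$, $\delta\le\varepsilon/\kappa$, and $W(K(x),K(y))\le\varepsilon/\kappa$ on all edges of $G_S$, then an $(\varepsilon,\delta,k)$-SP mechanism answers $m$ adaptive queries about $K(x)$.*
2. *If $W_1(K(x),K(y))\le\varepsilon/\kappa_0$ on all edges of $G_S$, then a pure $(\varepsilon,0,k)$-SP mechanism answers any $m$ fixed queries.*

*In both cases, all errors are at most $\alpha$ with probability at least $1-\gamma$.*

*Proof.* Apply Theorem 1 or 2 to the finite family of distributions $K(x)$. □

For static samples we take $\Gamma=\{0,\dots,n\}^{\mathcal X}$, with edits $\pm\mathbf e^i$ modulo $n+1$. Thus $D\le2|\mathcal X|$, independently of $n$. We evaluate $\kappa$ and $\kappa_0$ at $D=2|\mathcal X|$.

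### 7.1 Samples that favor outliers

Let $s(j,x)\ge0$ be an anomaly score for the records $j$ of $x$. Call it *cross-monotone* if adding a record never raises the score of an existing record and never lowers the total $\sum_jx_js(j,x)$. Two examples follow.

- The leverage score $a_j^\top(\sum_lx_la_la_l^\top)^{+}a_j$ of feature vectors $a_j$. The total is the rank.
- The partition score $\mathbb E[1/n_x(j)]$, where $n_x(j)$ counts the records in the cell of $j$ under a data-independent random partition of $\mathcal X$. The total is the expected number of occupied cells.

For $C>0$, let $K_C(x)$ keep each record $j$ independently with probability $\min(1,Cs(j,x))$, as in importance sampling [24]. Records with score at least $1/C$ are always kept.

**Corollary 2.** *For a cross-monotone score and $y=x+\mathbf e^i$, we have $W_1(K_C(x),K_C(y))\le2Cs(i,y)$. Consequently:*

1. *Any $m$ fixed queries about $K_C$ can be answered as in Theorem 2, with pure privacy loss at most $2\kappa_0Cs(i,y)$ between $x$ and $y$.*
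2. *Adaptive queries can be answered as in Theorem 1, with loss $\kappa\max(\delta,2Cs(i,y))$ whenever this is at most $1$.*
3. *For the model that calls a record anomalous when its partition score exceeds $\tau$, we have $W_1\le2C(k+2)\tau$ on all edges of $G_S$, so Corollary 1 applies for suitable $C$.*

*Proof.* Use the same uniform threshold for each common record. The expected $\ell_1$ distance between the two samples is at most
$$Cs(i,y)+C\sum_jx_j\big(s(j,x)-s(j,y)\big).$$
Since the total does not decrease, the sum is at most $s(i,y)$. This gives the bound, and parts 1 and 2 follow.

For part 3, an edge $\{x,y\}$ provides a database $z$ containing $i$, with $\|z-y\|_1\le k+1$ and $s(i,z)\le\tau$. For every partition, $n_z(i)\le n_y(i)+k+1\le(k+2)n_y(i)$. Hence $s(i,y)\le(k+2)\tau$. □

### 7.2 Listing anomalies

Let $x^p$ be a sample that keeps each record of $x$ independently with probability $p$. A *detector* consists of a threshold $\tau$ and arbitrary $[0,1]$-valued tests $f_i$, one for each $i\in\mathcal X$. Its scores are $\bar f_i(x)=\mathbb Ef_i(x^p)$. It is *sound* if $\bar f_i(x)\le\tau$ whenever $x$ has a neighbor in $G_S$ that differs from it in coordinate $i$.

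**Construction 3.**

1. Ask the mechanism of Theorem 1 for $\bar f_i(x)$, for every $i\in\mathcal X$.
2. Publish the set $U$ of values whose answers exceed $\tau+\alpha$.
3. For a database, publish $x_i$ for all $i\in U$. For a stream, publish the next arriving record iff its value is in $U$.

On a stream, steps 1 and 2 precede every event, with $x$ the current database. The analyst may use the remaining queries for arbitrary functions of the sample, chosen after seeing the published records.

For SP on streams, the adversary chooses the events adaptively. It may designate one arriving record $i$, provided that $\{x,x+\mathbf e^i\}$ is an edge of $G_S$ at that time. This record's insertion and deletion occur in only one of the two worlds.

**Theorem 3.** *Fix any anomaly model and a sound detector. Let $\varepsilon\le1$, $\gamma=\delta$, and $\delta\le\varepsilon/\kappa$. Assume one of the following.*

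- *For a database: $m\ge|\mathcal X|$, $D=2|\mathcal X|$, and $p\le\varepsilon/\kappa$.*
- *For a stream of length $T$: $m\ge T|\mathcal X|$, $D=T(|\mathcal X|+T)$, and $p\le\varepsilon/(\sqrt2\kappa)$.*

*Then Construction 3 is $(\varepsilon,2\delta,k)$-SP. With probability at least $1-\delta$, every set $U$ contains all $i$ with $\bar f_i(x)>\tau+2\alpha$, and no $i$ that is $k$-sensitive for $x$ or $x+\mathbf e^i$. In that event, every published record is an anomaly when it is published.*

*Proof.* When all answers are accurate, $U$ contains every $i$ with $\bar f_i(x)>\tau+2\alpha$ and no $i$ with $\bar f_i(x)\le\tau$. Soundness gives the exclusion claim, and normal records are $k$-sensitive.

For privacy, let $i$ be the disputed record. Let $G$ be the event that $i\notin U$, evaluated at its arrival in the case of a stream. By soundness and accuracy, $G$ has probability at least $1-\delta$ in either world.

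Consider an ideal experiment that never publishes the disputed coordinate or arrival. Its publications can be computed from the answers and the data common to both worlds. The analyst therefore becomes an $(\varepsilon/\kappa)$-bounded adversary. The real and ideal experiments agree on $G$, so for every event $E$,
$$\Pr_0^{\rm real}(E)\le\Pr_0^{\rm ideal}(E\cap G)+\delta\le e^\varepsilon\Pr_1^{\rm ideal}(E\cap G)+2\delta\le e^\varepsilon\Pr_1^{\rm real}(E)+2\delta.$$
The reverse inequality is symmetric. □

**Ensemble models.** Suppose $F(i,x)=1$ iff $\bar f_i(x)>\tau_0$, for arbitrary tests $f_i$. This covers isolation forests [25] and subsampled outlier ensembles [26], when their samples are drawn at rate $p$ and their scores are averaged in $[0,1]$.

One record changes a score by at most $p$. At an edge in coordinate $i$, the record $i$ is normal in some database within distance $k+1$. So the detector is sound with $\tau=\tau_0+(k+1)p$. We list every record whose score exceeds $\tau_0+(k+1)p+2\alpha$.

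**The $(\beta,r)$-model in any finite metric space.** Let $b=\beta-k>0$. At an edge in coordinate $i$, we have $B_x(i,r)\ge b$. Let $f_i$ test whether the sample has at most $pb-2\sqrt{pb}$ records within distance $r$ of $i$.

By Chebyshev's inequality, this detector is sound with $\tau=1/4$, and $\bar f_i(x)\ge3/4$ whenever $B_x(i,r)\le b-4\sqrt{b/p}$. With $\alpha=1/5$, we list every record with
$$B_x(i,r)\le\beta-k-4\sqrt{\beta/p}.$$
Here $1/p$ can be taken to be $1/\varepsilon$ times a polylogarithm of $m$, $|\mathcal X|$, $T$ and $1/\delta$.

### Limitations of pure privacy

The parameter $\delta$ cannot be removed from Theorem 3, even for completely isolated anomalies. The proof is a packing argument in the style of [27].

**Claim 1.** *Let $\mathcal X$ be a star with $N\ge\beta$ leaves, each at distance $r>0$ from the center, and let $n\ge2\beta$. Suppose a pure $(\varepsilon,0,k)$-SP mechanism for the $(\beta,r)$-model lists the records exactly, with probability at least $1/2$, whenever the database consists of $\beta$ distinct leaves. Then $\varepsilon\ge\frac14\ln(N/2\beta)$.*

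*Proof.* A value $i$ is $k$-sensitive whenever $B_x(i,r)\ge\beta$. To pass between two such databases, add $\beta$ copies of the center, remove the old leaves, add the new leaves, and remove the copies. Every step is an edge of $G_S$, and there are at most $4\beta$ steps.

On any one of these databases, each of the $\binom N\beta$ lists is therefore output with probability at least $e^{-4\beta\varepsilon}/2$. Hence $e^{4\beta\varepsilon}\ge\frac12\binom N\beta\ge(N/2\beta)^\beta$. □

## 8 Conclusion

We have shown that a finite sketch that is stable along the edges of a neighborhood graph can be queried under one privacy budget. The cost is polylogarithmic in the number of queries and in the number of edits. For outlier analysis, it is therefore enough to design a summary on which protected records have little effect.

The main limitation is computational. Unless one-way functions do not exist, even the special case of many counting queries has no general polynomial-time mechanism [28]. Efficient versions must therefore use the structure of particular sketches or queries. We also do not know whether every analysis that is possible under sensitive privacy arises from a stable sketch.
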